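# SAFE ON EVERY INTERVAL, OPTIMAL IN THE LONG RUN: A UNIVERSAL GUARD FOR ONLINE FORECAST ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-horizon forecaster is *safe* if, on every stream and every interval of length $\ell$, its summed MAE exceeds that of a frozen reference by at most $B+\rho\ell$. Recent work characterized the safe forecasts and left open which one to issue. We construct one safe guard that, on every stationary ergodic stream, almost surely attains the best long-run accuracy of any safe forecaster, including those that know the law. No mixing, moment or strict-feasibility condition is needed, and $\rho=0$ is allowed. The construction rests on a pathwise theorem: safe forecasters can be aggregated with no increase in their allowance. For $K$ forecasters, horizon $H$ and $T$ origins, the minimax regret is $\Theta((B+\rho)\sqrt{HT\log K})$, the same as for a learner that need not be safe. Up to a logarithm, the bound holds on all intervals at once. Finally, we determine within a factor of seven, on every individual stream, the largest gain that safety permits. The formula involves only the errors of the frozen reference.

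## 1 INTRODUCTION

Protecting every interval can cost most of the benefit of adaptation. Anonymous (2026) computed the exact set of forecasts that preserve such protection while shared targets are pending, and projected an adaptive candidate into it. On their Weather and electricity data, guarding retained 3–6% of the candidate's gain. Such a loss has two possible causes: the guard may use its allowance badly, or the guarantee may permit nothing better. They leave open the choice of action, regret optimality, and bounds that apply to all safe algorithms.

The difficulty is that learning itself consumes the allowance. A fixed mixture of safe forecasters is safe, but a mixture with changing weights need not be. Repairing it by projection can exhaust the allowance, and for $\rho=0$ this can be irreversible. Our remedy is to reward a forecaster only when its cumulative gain reaches a *new maximum*. Those increments are never needed to cover its later losses, so they can pay for the change of weights that they cause.

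We make three contributions. (i) *Aggregation.* Any countable pool of safe forecasters can be combined under the same $(B,\rho)$, with near-optimal regret on every interval (Theorem 1). Given arbitrary candidates, the guard keeps up with each one wherever that candidate would have passed the certificate. (ii) *Universality.* Every stationary ergodic law has a largest safe rate of gain, and one guard attains it for all such laws (Theorem 2). (iii) *Price.* On every stream, the largest safe gain is, up to a constant, an explicit minimum over partitions of time (Theorem 3). When same-target errors change sign slowly, every safe algorithm gains at most $\rho+O(\sqrt{B/H})$ per origin.

## 2 RELATED WORK

The setting and the shared-target certificate are due to Anonymous (2026). Constant *cumulative* regret to a baseline is classical (Even-Dar et al., 2008; Sani et al., 2014). Kim et al. (2026) combine correctors of a frozen forecaster under delay, with a cumulative guarantee and measured downside. Strongly adaptive methods (Daniely et al., 2015), including recent ones for delayed feedback (Jacobsen et al., 2026), allow excess of order $\sqrt\ell$ on an interval. Kapralov & Panigrahy (2011) and Daniely & Mansour (2019) are closest to our first result. They compete with arbitrary bounded experts while protecting a baseline, but their burst grows as the square root of the time scale on which they compete. We keep a prescribed burst at all time scales and compete with certified experts. Section 6 shows that a restriction on comparators is then necessary.

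For $\rho=0$, safety is a drawdown constraint. Optimal investment under such constraints has been studied for known continuous-time models (Grossman & Zhou, 1993; Kardaras et al., 2017) and for known independent returns in discrete time (Hsieh, 2026). Universal prediction of ergodic processes is treated by Algoet (1994), and we follow Györfi et al. (1999) in aggregating a countable dense family. Uziel & El-Yaniv (2017) add a constraint on a long-run average. Our constraint holds on every interval of every stream and couples decisions over unbounded time.

Our update borrows the multi-rate Prod rule (Gaillard et al., 2014), second-order corrections (Chen et al., 2021), and weight floors in the spirit of Herbster & Warmuth (1998). The lower bound adapts the blocking argument of Weinberger & Ordentlich (2002), and Appendix C uses the standard token bucket (Le Boudec & Thiran, 2001).

## 3 FORECASTING UNDER AN INTERVAL ALLOWANCE

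At origin $t\ge1$ we observe $Z_t=(y_t,b_t,\xi_t)$. Here $y_t\in\mathbb R^N$ is the newest target and $b_t\in\mathbb R^{H\times N}$ is the reference forecast of $Y_t=(y_{t+1},\dots,y_{t+H})$. The side information $\xi_t\in\mathbb R^d$ may include candidate forecasts. A *forecaster* $f$ issues $f_t\in\mathbb R^{H\times N}$ as a Borel function of $Z_1,\dots,Z_t$. With $\|\cdot\|$ the mean absolute entry, its gains are

$$x_t(f)=\|b_t-Y_t\|-\|f_t-Y_t\|,\qquad G_I(f)=\sum_{t\in I}x_t(f),\qquad G_T=G_{[1,T]}.$$

The gain $x_t$ is known at origin $t+H$. Fix $B,\rho\ge0$ with $S=B+\rho>0$. A forecaster is $(B,\rho)$-*safe*, or simply safe, if on every stream and every interval $I$,

$$G_I(f)\ge-B-\rho|I|.\tag{1}$$

On a given stream, a forecaster is *certified on $I$* if each subinterval $[s,t]\subseteq I$ satisfies Eq. (1) whatever values replace $y_{t+1},\dots,y_{t+H}$. This is the exact certificate of Anonymous (2026), and it can be checked at the last origin of $I$. Safety means being certified on all intervals of all streams. We write $|w|$ for the sum of a nonnegative vector.

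**Lemma 1 (Boundedness, mixing and stopping).**

*(a) At a certified origin, $|x_t(f)|\le\|f_t-b_t\|\le S$.*

*(b) If $w\ge0$, $|w|\le1$ and $g_t=b_t+\sum_jw_j(f^j_t-b_t)$ with bounded corrections, then $x_t(g)\ge\sum_jw_jx_t(f^j)$.*

*(c) For any forecaster $c$, let $c^{[a]}$ issue $c_t$ when $t\ge a$ and $c$ is certified on $[a,t]$, and $b_t$ otherwise. Then $c^{[a]}$ is safe.*

*Proof.* For (a), use the triangle inequality and the completion $Y_t=b_t$. Part (b) is convexity. For (c), the origins of any interval at which $c^{[a]}$ follows $c$ form a certified subinterval, and all other gains vanish. □

**Why projection is not enough.** Take $H=N=1$, $B=2$, $\rho=0$ and $b_t=0$. Let two candidates predict $+1$ and $-1$, and let the targets alternate $+1,-1$ for the first $T/2$ origins. Both candidates are certified there. Exponential weights with rate $\eta$ loses $\tanh\eta$ on each pair of origins. For $\eta\asymp T^{-1/2}$, its projection onto the feasible set spends the whole burst in $O(\sqrt T)$ steps and must then issue the reference forever. If the remaining targets equal $+1$, its regret to the first candidate, which stays certified, is linear.

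## 4 AGGREGATING ON HIGH-WATER MARKS

**Theorem 1 (Aggregation under the same allowance).** *Let $(f^i)$ be a countable pool of safe forecasters with a positive prior $(\pi_i)$. There is a safe forecaster $g$ such that, on every stream, for every $i$ and every $I=[s,t]$,*

$$G_I(f^i)-G_I(g)\le C\left(\sqrt{HS\,\Gamma\lambda}+HS\lambda\right),\tag{2}$$

*where $\Gamma=G_I(f^i)+\rho|I|+B$, $\lambda=\log(2t/\pi_i)$, and $C$ is an absolute constant. In particular, the regret is $O(S\sqrt{H|I|\lambda})$. For $K$ forecasters and a given $T$, another tuning has regret $O(S\sqrt{HT\log 2K})$ on $[1,T]$.*

For a safe forecaster, define its high-water mark, its *surplus* and its *slack* by

$$M_t=\max_{0\le r\le t}(G_r+\rho r),\qquad u_t=M_t-M_{t-1},\qquad q_t=B-M_t+G_t+\rho t.$$

Safety gives $0\le q_t\le B$. Also $0\le u_t\le(x_t+\rho)_+\le2S$, and

$$x_t+\rho=u_t+q_t-q_{t-1}.\tag{3}$$

**Lemma 2 (Cost of changing weights).** *For safe forecasters $f^j$, weights $w_r\ge0$ with $|w_r|\le1$, and $I=[s,t]$,*

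$$\sum_{r\in I}\sum_jw_{j,r}\big(x_r(f^j)+\rho\big)\ge\sum_{r\in I}\langle w_r,u_r\rangle-B\Big(|w_s|+\sum_{r=s}^{t-1}|(w_{r+1}-w_r)_+|\Big).\tag{4}$$

*For the corresponding mixture $g$, the left side is at most $G_I(g)+\rho|I|$.*

*Proof.* Substitute Eq. (3) and sum by parts. The slack terms become

$$\langle w_t,q_t\rangle-\langle w_s,q_{s-1}\rangle-\sum_{r=s}^{t-1}\langle w_{r+1}-w_r,q_r\rangle.$$

Now use $0\le q\le B$ and Lemma 1(b). □

A mixture is therefore safe if, on every interval, increases of weight are paid for by surplus or by weight initially left on the reference. The second source handles delay, since some increases inside an interval respond to surplus earned before it began.

**The rule.** An index $j$ is a pool member $f^j$ paired with a rate $\eta_j\in(0,1/128]$, and $(\pi_j)$ is a positive prior on these pairs. Block $k$ consists of origins $(k-1)H+1,\dots,kH$. Put $D=2HS$, and let $v_{j,k}\in[0,1]$ be the total surplus of $f^j$ in block $k$, divided by $D$. Starting from $W_{j,1}=\pi_j$, define

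$$\begin{aligned}
p_{j,k}&=\frac{\eta_jW_{j,k}}{\sum_{j'}\eta_{j'}W_{j',k}},&\bar v_k&=\langle p_k,v_k\rangle,\\
m_{j,k}&=\eta_j(v_{j,k}+\bar v_k),&\mu_k&=\langle p_k,m_k\rangle,\\
r_{j,k}&=v_{j,k}-\bar v_k-32(m_{j,k}-\mu_k),\quad&W_{j,k+1}&=\max\Big\{W_{j,k}(1+\eta_jr_{j,k}),\ \frac{\pi_j}{(k+1)^2}\Big\}.
\end{aligned}\tag{5}$$

With $p_0=p_1$, issue throughout block $k$

$$g_t=b_t+\sum_jw_{j,k}(f^j_t-b_t),\qquad w_{j,k}=(1-12\eta_j)\,p_{j,k-1}.\tag{6}$$

These weights depend only on blocks up to $k-2$, whose targets have all been observed. The output is never projected. Appendix A proves Theorem 1.

**Corollary 1 (Arbitrary candidates).** *Given any $K$ candidates, safe or not, there is a safe guard with regret $O(S\sqrt{H|I|\log(2Kt)})$ to each candidate on every interval $I=[s,t]$ on which that candidate is certified.*

*Proof.* Give $c^{[a]}$ prior $1/(Ka(a+1))$, for every candidate $c$ and start $a$. If $c$ is certified on $I$, then $c^{[s]}=c$ there. □

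For a given $T$, this guard needs only $KT$ pool members and $O(\log T)$ rates, so it runs in polynomial time.

**Corollary 2 (Competing with every safe forecaster).** *Let $\mathcal P$ be a family of laws for $Z_1,\dots,Z_{T+H}$ that is covered by $K$ total-variation balls of radius $1/T$. One safe $g$ satisfies, for all $P\in\mathcal P$,*

$$\sup_{f\ \mathrm{safe}}\mathbb E_PG_T(f)-\mathbb E_PG_T(g)=O\big(S\sqrt{HT\log2K}\big).$$

*Proof.* For each center, choose a safe forecaster within $S$ of optimal, and aggregate these. Since $|G_T|\le ST$, replacing a law by its center changes each expectation by at most $2S$. □

For unknown Markov chains on a known set of $M$ states, rounding the probabilities gives $\log K=O(M^2\log(M(T+H)))$. No mixing time enters.

**Proposition 1 (Matching lower bound).** *Let $K\ge2$, $\nu=\lfloor\log_2K\rfloor$ and $T\ge2H\nu$. For every allowance there is a pool of at most $K$ safe forecasters against which every forecaster, safe or not, has regret at least $\frac S8\sqrt{HT\nu}$ on $[1,T]$ for some stream.*

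The proof is in Appendix A. Thus requiring the learner to be safe changes the minimax regret by at most an absolute constant, uniformly in $B$, $\rho$ and $H$.

## 5 ONE GUARD FOR EVERY ERGODIC STREAM

Let $P$ be a stationary ergodic law for $(Z_t)$, extended to $t\in\mathbb Z$, and let $\mathcal F_t=\sigma(Z_r:r\le t)$. Let $\mathcal A_n$ contain the tuples $(c_1,\dots,c_n)$, with $c_r$ being $\mathcal F_r$-measurable, that are almost surely certified on $[1,n]$. These plans may use the law and the infinite past, and they start with an unspent burst. Define the *safe capacity*

$$\mathsf C(P)=\inf_{n\ge1}\frac{V_n}{n},\qquad V_n=\sup_{c\in\mathcal A_n}\mathbb E\,G_n(c).\tag{7}$$

**Theorem 2 (Universal optimality).** *There is a safe forecaster $g^\star$, depending only on $B$, $\rho$ and the dimensions, such that for every stationary ergodic $P$ and every safe forecaster $f$, almost surely*

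$$\limsup_{T\to\infty}\frac{G_T(f)}T\ \le\ \mathsf C(P)\ =\ \lim_{T\to\infty}\frac{G_T(g^\star)}T.$$

The safety of $g^\star$ holds on all streams, stationary or not. Any countable pool can be added to its own, so the same guard can also satisfy Corollary 1.

The proof, in Appendix B, must turn a good plan of length $n$ into a forecaster that is safe forever. Repeating the plan fails, because each repetition claims a new burst. We instead average $n$ staggered repetitions, which keeps the burst at $B$ and raises the rate by $B/n$. The following lemma removes that extra rate, even when $\rho=0$.

**Lemma 3 (Removing a small rate).** *For each $\gamma\in(0,1/2]$ there is $\varepsilon(\gamma)>0$ such that every $(B,\rho+\varepsilon(\gamma))$-safe $f$ can be converted into a $(B,\rho)$-safe $f'$ satisfying, on every stream and for every $T$,*

$$G_T(f')\ge G_T(f)-5\gamma ST-(H+1)S.$$

**Projection can miss the entire capacity.** Take $H=N=B=1$, $\rho=0$, $b_t=0$, and independent targets equal to $1$ with probability $3/4$ and $-1$ otherwise. Projecting the Bayes-optimal candidate $1$ exhausts the burst at the first $-1$, so its long-run gain is zero. Issuing half of the current slack is safe and gives $q_t(1+u_t)=q_{t-1}(1+y_{t+1}/2)$. Taking logarithms yields $\sum_tu_t\ge\sum_t\log(1+y_{t+1}/2)$, so $\mathsf C(P)\ge\frac14\log\frac{27}{16}>0$.

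## 6 THE PRICE OF PROTECTION

We now bound what any guard can gain. Fix a stream and a window $J=[s,t]$. For a physical target $z=(\tau,n)$, consider the errors $e=y_{\tau,n}-b_{r,\tau-r,n}$ of the reference forecasts of $z$ issued at origins $r\in J$. Let $E_z^+$ and $E_z^-$ be the sums of their positive and negative parts, divided by $HN$. Define

$$R(J)=\sum_z(E_z^++E_z^-),\qquad A(J)=\sum_{z:\tau\le t}(E_z^++E_z^-)+\sum_{z:\tau>t}\min(E_z^+,E_z^-).$$

Thus $R(J)$ is the reference's loss. The quantity $A(J)$ counts the error that, by the end of the window, has been observed or has been matched by an opposite error on the same target.

**Theorem 3 (Largest safe gain on a stream).** *Let*

$$\Psi_T=\min_{\Pi}\sum_{J\in\Pi}\min\big\{R(J),\ B+\rho|J|+2A(J)\big\},\tag{8}$$

*where $\Pi$ ranges over partitions of $[1,T]$ into intervals. On every stream,*

$$\Psi_T/7\ \le\ \sup_{f\ \mathrm{safe}}G_T(f)\ \le\ \Psi_T.$$

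Appendix C gives the proof. Dynamic programming computes $\Psi_T$ from an archive of reference errors, before any adapter is trained.

**Corollary 3 (A square-root ceiling for all safe algorithms).** *Let $P$ be stationary ergodic and $\sigma>0$. Suppose every reference error has $\mathbb E|e|\le\sigma$, and any two errors on the same target from origins $k$ apart satisfy $\mathbb E[|e|\mathbf 1\{ee'\le0\}]\le\sigma k/H$. Then*

$$\mathsf C(P)\le\rho+2\sqrt{3\sigma B/H}.$$

For centered jointly Gaussian errors with correlation $r$, the expectation in the hypothesis is $\frac{1-r}2\mathbb E|e|$. Correlation at least $1-2k/H$ therefore suffices. Anonymous (2026) prove an $O(H^{-1/2})$ bound for independent certificates on one stream, and escape it by exact accounting because that stream's errors change sign at every origin. Under the hypothesis of Corollary 3, no safe algorithm escapes it.

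The order is attained. Take $b\equiv0$, $y\equiv1$, $N=B=1$ and $\rho=0$. Correcting the first $\lfloor\sqrt H\rfloor$ horizons leaves at most $H$ unit corrections pending, so it is certified and gains $\lfloor\sqrt H\rfloor/H$ per origin. On the same stream the perfect candidate gains $1$ and never does harm. Hence "certified" in Corollary 1 cannot be weakened to "harmless in hindsight."

## 7 LIMITATIONS

The universal guard uses an infinite pool and is not claimed to be efficient. Theorem 2 has no convergence rate, while Corollaries 1 and 2 give rates for restricted comparators or laws. The constants are large, and we report no experiments. The benchmark consists of forecasters that are safe on every stream, so a method that trusts a model of the targets may gain more. The lower bound in Theorem 3 uses a forecaster tailored to the stream, and unpredictable noise can put $\mathsf C(P)$ well below that ceiling. Node-wise protection follows by running one guard per node, but overlapping groups are not covered.

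## 8 CONCLUSION

Once an interval allowance is fixed, not knowing a stationary ergodic law costs nothing in long-run accuracy. On arbitrary streams, staying safe while learning among safe forecasters costs only a constant factor in minimax regret. The remaining loss belongs to the guarantee itself, and the reference's own errors bound the gain that it leaves available.

## A PROOFS FOR AGGREGATION

### A.1 Proof of Theorem 1

**Stability.** From Eq. (5) and $\eta_j\le1/128$,

$$\langle p_k,r_k\rangle=0,\qquad \mu_k\le\bar v_k/64,\qquad\mu_k\le2\langle p_k,\eta\rangle,\qquad-\tfrac54\bar v_k\le r_{j,k}\le v_{j,k}.\tag{9}$$

In particular, $|r_{j,k}|\le\frac54\min(1,v_{j,k}+\bar v_k)$, so $r_{j,k}^2\le2(v_{j,k}+\bar v_k)$.

By the first identity, the multiplicative step preserves $\sum_jW_{j,k}$. The floor adds at most $(k+1)^{-2}$ to this sum. Hence

$$\pi_j/k^2\le W_{j,k},\qquad\textstyle\sum_jW_{j,k}\le2.\tag{10}$$

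When the floor is active, $W_{j,k+1}$ lies between $W_{j,k}(1+\eta_jr_{j,k})$ and $W_{j,k}$. In all cases, therefore, $W_{j,k+1}=W_{j,k}(1+\delta_j)$ with $|\delta_j|\le\eta_j|r_{j,k}|\le\min(\frac54m_{j,k},\frac1{100})$. Put $\bar\delta=\langle p_k,\delta\rangle$. Then $p_{j,k+1}=p_{j,k}(1+\delta_j)/(1+\bar\delta)$, which gives

$$\frac12\le\frac{p_{j,k+1}}{p_{j,k}}\le2,\qquad|(p_{k+1}-p_k)_+|=\frac{\sum_jp_{j,k}|\delta_j-\bar\delta|}{2(1+\bar\delta)}\le2\mu_k.\tag{11}$$

With $\mu_0=0$, both bounds also hold for $k=0$.

**Safety.** Let $I=[s,t]$ start in block $k$ and end in block $l$. The blocks in $\mathcal K=\{k+1,\dots,l-1\}$, a possibly empty set, lie inside $I$. By Eqs. (6) and (11), the weights increase by at most $2\mu_{n-2}$ in total at the start of block $n$. Their total increase during $I$ is thus at most $2\mu_{k-1}+2\mu_k+2\sum_{n\in\mathcal K}\mu_n$. The weight left on the reference covers the first two terms:

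$$|w_k|+2\mu_{k-1}+2\mu_k\le1+(-12+4+8)\langle p_{k-1},\eta\rangle=1.$$

Apply Lemma 2, discard the nonnegative surplus outside $\mathcal K$, and use $2B\le D$:

$$G_I(g)+\rho|I|+B\ge D\sum_{n\in\mathcal K}\big(\langle w_n,v_n\rangle-\mu_n\big).\tag{12}$$

Since $w_{j,n}\ge p_{j,n}/4$, each summand is at least $\bar v_n/4-\bar v_n/64\ge0$. The stream and interval were arbitrary, so $g$ is safe.

**Regret.** Equation (11) gives

$$\langle w_n,v_n\rangle=\langle p_{n-1},v_n\rangle-12\sum_jp_{j,n-1}\eta_jv_{j,n}\ge\bar v_n-2\mu_{n-1}-24\mu_n.$$

Let $X=\sum_{n\in\mathcal K}(\bar v_n-32\mu_n)$. By Eq. (9), $X\ge\frac12\sum_{\mathcal K}\bar v_n$. Substituting in Eq. (12) and using $2\mu_k\le1$ yields

$$G_I(g)+\rho|I|+B\ge D(X-1).\tag{13}$$

Fix an index $j$ with rate $\eta$. Put $V=\sum_{n\in\mathcal K}v_{j,n}$ and $\Lambda=\log(8s^2/\pi_j)$. Since $k\le s$, Eq. (10) implies $\sum_{\mathcal K}\log(1+\eta r_{j,n})\le\Lambda$. The inequality $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ then gives

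$$V-X-32\eta\sum_{\mathcal K}(v_{j,n}+\bar v_n)=\sum_{\mathcal K}r_{j,n}\le\frac\Lambda\eta+2\eta\sum_{\mathcal K}(v_{j,n}+\bar v_n).$$

Thus $V-X\le\Lambda/\eta+34\eta(V+2X)$. If $X\le V$, it follows that $V-X\le\Lambda/\eta+102\eta V$, and if $X>V$ this is trivial.

Let $U$ be the surplus of $f^j$ on $I$. Then $DV\le U\le DV+2D$, and Eq. (3) gives $U\le\Gamma\le U+2B$. Together with Eq. (13),

$$G_I(f^j)-G_I(g)\le D(V-X)+4D\le\frac{4HS\Lambda}\eta+102\,\eta\,\Gamma.\tag{14}$$

**Tuning.** Pair each $f^i$ with the rates $2^{-6-a}$, $a\ge1$, with prior $\pi_i2^{-a}$. Let $\eta^*=\sqrt{HS\lambda/\Gamma}$, which is infinite if $\Gamma=0$. Since $\Gamma\le2S|I|$, we have $\eta^*\ge1/(2\sqrt t)$. The largest available rate $\eta\le\eta^*$ has $1/\eta\le128+2/\eta^*$ and $2^a\le2t$. Hence $\Lambda\le\log(16t^3/\pi_i)\le4\lambda$, and Eq. (14) gives Eq. (2).

The bound $O(S\sqrt{H|I|\lambda})$ follows from Eq. (2) when $|I|\ge H\lambda$, and from the trivial bound $2S|I|$ otherwise. For given $K$ and $T$, use the uniform prior and the single rate $\min\{1/128,\sqrt{H\log(2K)/T}\}$. Then $\Lambda=\log8K$ on $[1,T]$, and the same argument applies. □

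### A.2 Proof of Proposition 1

Take $N=1$; for larger $N$, copy the construction to each node. First let $H\ge2$, $a=HS/2$ and $m=\lfloor T/(H\nu)\rfloor$. Divide the first $m\nu$ blocks into $\nu$ groups of $m$. For each such block $k$, set $y_{kH+1}=a\epsilon_k$ with independent uniform signs $\epsilon_k$. All other targets are zero. Call the first $H-1$ origins of each such block *active*. The reference is $-a$ at horizon one of active origins and zero elsewhere.

Take one candidate for each assignment of signs to the groups. At an active origin of block $k$, it predicts $0$ at horizon one and $a$ times the group's sign for $y_{kH+1}$. Elsewhere it follows the reference. Once its first target is observed, an active origin has gain at least $a/H-a/H=0$ under every completion. The last origin of an interval has gain at least $-2a/H=-S$. The candidates are therefore certified on these streams, and Lemma 1(c) makes them safe without changing them there.

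No forecaster has positive expected gain on a random target. Its expected total gain is thus at most $a/H$ times the number of active origins. Khintchine's inequality gives $\mathbb E|\epsilon_1+\dots+\epsilon_m|\ge\sqrt{m/2}$. In expectation, the best candidate therefore exceeds that total by at least

$$(H-1)\frac S2\,\nu\sqrt{m/2}\ge\frac S8\sqrt{HT\nu}.$$

For $H=1$, take $a=S/2$ and use pairs of origins, with the sure correction at the first and the signed prediction at the second. A complete pair has nonnegative gain under every completion, and each end of an interval loses at most $S/2$. With $m=\lfloor T/(2\nu)\rfloor$, the expected regret is at least $\frac S2\nu\sqrt{m/2}\ge\frac S8\sqrt{T\nu}$. □

## B PROOFS FOR UNIVERSALITY

### B.1 Proof of Lemma 3

If $\rho>0$, take $\varepsilon=\gamma\rho$ and divide the correction $f-b$ by $1+\gamma$. By Lemma 1, the result is safe and loses at most $\gamma S$ per origin.

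Let $\rho=0$, and choose units so that $B=S=1$. Set

$$\eta=\frac{\gamma}{100H},\qquad\kappa=\gamma\eta,\qquad\varepsilon=\frac{\gamma\kappa}4.$$

Let $u_t\in[0,2]$ be the surplus of $f$ for the allowance $(1,\varepsilon)$, with $u_t=0$ for $t\le0$. Issue $f'_t=b_t+w_t(f_t-b_t)$, where

$$w_t=(1-\gamma)e^{-\ell_t},\qquad\ell_1=0,\qquad\ell_{t+1}=(\ell_t+\kappa-\eta u_{t+1-H})_+.$$

This rule is causal. Since $|\ell_{t+1}-\ell_t|\le2\eta$, weights at most $H$ origins apart differ by a factor of at most $e^{\gamma/50}\le2$.

**Safety.** Put $h_t=2\eta w_tu_{t+1-H}$. Then

$$w_{t+1}\le w_te^{\eta u_{t+1-H}-\kappa}\le(1-\kappa/2)w_t+h_t.$$

In particular, $(w_{t+1}-w_t)_+\le h_t$. For an interval $I$ starting at $s$,

$$\varepsilon\sum_Iw_t\le\frac\gamma2\Big(w_s+\sum_Ih_t\Big),\qquad\sum_Ih_t\le\frac\gamma{25}+4\eta\sum_Iw_tu_t.$$

The first bound comes from summing the recursion. For the second, each of the at most $H$ terms with $t+1-H<s$ is at most $4\eta$, and the other terms satisfy $w_t\le2w_{t+1-H}$. Lemma 1(b) and Eq. (4), applied with allowance $(1,\varepsilon)$, now give

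$$G_I(f')\ge\sum_Iw_tu_t-\Big(1+\frac\gamma2\Big)\Big(w_s+\sum_Ih_t\Big)\ge(1-5\eta)\sum_Iw_tu_t-1,\tag{15}$$

because $(1+\gamma/2)(1-\gamma+\gamma/25)\le1$. Hence $f'$ is $(1,0)$-safe.

**Gain.** Call $r\le T$ *good* if $\ell_{r+H}=0$. Sum the inequality

$$\ell_{t+1}-\ell_t\le\kappa-\eta u_{t+1-H}\mathbf 1\{\ell_{t+1}>0\}$$

over $1\le t<T+H$. It shows that origins which are not good carry total surplus at most $\gamma(T+H)$. At a good origin, $\ell_r\le\gamma/50$, so $(1-5\eta)w_r\ge1-2\gamma$. Equation (15) and $u_r\le2$ yield

$$G_T(f')\ge\sum_{r\le T}u_r-\gamma(T+H)-4\gamma T-1.$$

Finally, $\sum_{r\le T}u_r=M_T\ge G_T(f)$. □

### B.2 Proof of Theorem 2

Work on the two-sided sequence space, with shift $\theta$.

**No safe forecaster exceeds capacity.** Fix $n$ and let

$$\Phi=\operatorname*{ess\,sup}_{c\in\mathcal A_n}\mathbb E[G_n(c)\mid\mathcal F_0].$$

Choosing between two plans according to an $\mathcal F_0$-event gives another plan. These conditional expectations are therefore upward directed, so an increasing sequence of them converges to $\Phi$. Consequently $\mathbb E\Phi=V_n$.

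For a safe $f$ and $a\ge0$, let $Q_a=G_{[a+1,a+n]}(f)$. The forecasts $f_{a+1},\dots,f_{a+n}$, shifted back by $a$, belong to $\mathcal A_n$. Hence $\mathbb E[Q_a\mid\mathcal F_a]\le\Phi\circ\theta^a$ almost surely.

The variable $Q_a$ is bounded and $\mathcal F_{a+n+H}$-measurable. Along each residue class modulo $n+H$, the variables $Q_a-\mathbb E[Q_a\mid\mathcal F_a]$ are thus bounded martingale differences, and their averages tend to zero almost surely. Birkhoff's theorem gives $\limsup_TT^{-1}\sum_{a<T}Q_a\le V_n$. Since $\sum_{a<T}Q_a=nG_T(f)+O(n^2S)$, we obtain $\limsup_TG_T(f)/T\le V_n/n$ for every $n$.

**A countable pool.** A *template* $\phi$ consists of integers $n\ge1$, $m\ge0$ and matrix-valued functions $\phi_1,\dots,\phi_n$ of $m+1$ consecutive observations. Each entry is a finite rational combination of indicators of rational boxes. There are countably many templates.

For an offset $a\ge m$, propose $b_{a+r}+\phi_r(Z_{a+r-m},\dots,Z_{a+r})$ at origins $a+r$, $1\le r\le n$, and the reference elsewhere. Stopping this proposal as in Lemma 1(c), with start $a+1$, gives a safe *episode* $e^a$. Define

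$$f^\phi_t=b_t+\frac1n\sum_{a\ge m}(e^a_t-b_t).$$

At most $n$ terms are nonzero. An interval $I$ meets at most $|I|+n-1$ episodes, and these intersections have total length at most $n|I|$. By Lemma 1(b),

$$G_I(f^\phi)\ge-\frac{(|I|+n-1)B+\rho n|I|}n\ge-B-\Big(\rho+\frac Bn\Big)|I|.$$

For every $\gamma\in\{1/2,1/3,\dots\}$ and every template with $B/n\le\varepsilon(\gamma)$, convert $f^\phi$ by Lemma 3. This produces a countable pool of safe forecasters that does not depend on $P$. Let $g^\star$ be its aggregate from Theorem 1, under any positive prior.

**The pool approaches capacity.** Fix $P$ and $\gamma$, and choose $n$ with $B/n\le\varepsilon(\gamma)$. Take $c\in\mathcal A_n$ with $\mathbb EG_n(c)\ge V_n-\gamma nS$, and put $\Delta_r=(1-\gamma)(c_r-b_r)$. By convexity, $b+\Delta$ satisfies every inequality of the certificate with margin at least $\gamma S$.

Each $\Delta_r$ is bounded and $\mathcal F_r$-measurable, and rational step functions of finitely many coordinates are dense in $L^1(\mathcal F_r)$. Some template of length $n$ therefore satisfies

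$$\sum_{r=1}^n\|\phi_r(Z_{r-m},\dots,Z_r)-\Delta_r\|\le\gamma S$$

with probability at least $1-\gamma$. Let $Q$ be the total gain of its episode at offset zero on the two-sided stream. Gains are 1-Lipschitz in the forecast under every completion. On the displayed event the episode is therefore never stopped, and $|Q-G_n(c)|\le2\gamma nS$. Off that event, $|Q-G_n(c)|\le2nS$. Thus $\mathbb EQ\ge V_n-5\gamma nS$.

The episode at offset $a$ has total gain $Q\circ\theta^a$, and at most $n$ episodes are unfinished at $T$. Hence

$$G_T(f^\phi)\ge\frac1n\sum_{a=m}^{T-n}Q\circ\theta^a-nS.$$

By Birkhoff's theorem, $\liminf_TG_T(f^\phi)/T\ge\mathsf C(P)-5\gamma S$ almost surely. Conversion lowers this rate by at most $5\gamma S$, and the regret of $g^\star$ to a fixed pool member is $o(T)$. Letting $\gamma\to0$ gives $\liminf_TG_T(g^\star)/T\ge\mathsf C(P)$. The first part of the proof, applied to $g^\star$, gives the reverse inequality for the upper limit. □

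## C PROOFS FOR THE PRICE OF PROTECTION

### C.1 Proof of Theorem 3

**Upper bound.** Let $f$ be certified on $J=[s,t]$. For a target $z$, let $\gamma_z$ be its contribution to $G_J(f)$. Let $\Sigma_z$ be the sum of the signed corrections $\delta=f-b$ on that target, divided by $HN$. Clearly $\gamma_z\le E_z^++E_z^-$. Since $\sum|e-\delta|\ge|\sum e|-|\sum\delta|$, also

$$\gamma_z\le2\min(E_z^+,E_z^-)+|\Sigma_z|.$$

Complete each pending target far away, on the side opposite to $\Sigma_z$. Its contribution becomes $-|\Sigma_z|$, so the certificate gives

$$\sum_{\tau>t}|\Sigma_z|\le B+\rho|J|+\sum_{\tau\le t}\gamma_z.$$

Combining these inequalities,

$$G_J(f)\le B+\rho|J|+2A(J).\tag{16}$$

Also $G_J(f)\le R(J)$. Summing over a partition proves the upper bound.

**Lower bound.** We build two plans that are certified on the given stream, with gains $G^{(1)}$ and $G^{(2)}$. Lemma 1(c) turns each into a safe forecaster. Both plans move coordinates from the reference toward the true target without overshooting, so their gains equal their total correction norms.

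*First plan.* Assume $B>0$. From left to right, cut $[1,T]$ into $m$ shortest windows with $A\ge B/2$, followed by a possibly empty remainder with $A<B/2$. In each window $J$, fully correct the targets observed by its end. On every other target, correct normalized error mass $\min(E_z^+,E_z^-)$ of each sign, so that $\Sigma_z=0$. The total norm is at least $A(J)$. Scale it down to $\min(B/2,A(J))$.

Corrections toward a common value $y$ whose signed sum is zero have nonnegative total gain at any outcome $y'$. To see this, let $\zeta$ be a subgradient of $\psi(x)=|x-y'|$ at $y$. The convex function $\psi(x)-\zeta x$ is minimized at $y$, so each move satisfies $\psi(b)-\psi(b+\delta)\ge-\zeta\delta$. The right sides sum to zero.

A window contained in an interval therefore contributes nonnegative gain under every completion at that interval's end. At most two windows are partly contained, and each loses at most $B/2$. The plan is certified.

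Now cut time just before and just after the last origin of each of the $m$ windows. A singleton has $A=0$, and the windows were shortest. These at most $2m$ cuts thus leave pieces satisfying

$$\textstyle\sum A\le G^{(1)},\qquad\text{and moreover}\qquad 2mB\le4G^{(1)}.\tag{17}$$

*Second plan.* With $\beta_0=0$, use at origin $t$ a correction of norm

$$a_t=\min\{R(\{t\}),\ B+\rho-\beta_{t-1}\},\qquad\beta_t=(\beta_{t-1}+a_t-\rho)_+.$$

Then $\beta_t=\max\{0,\max_{s\le t}\sum_{r=s}^t(a_r-\rho)\}\le B$, so this plan is certified by the triangle inequality. If $a_t<R(\{t\})$, then $\beta_{t-1}+a_t-\rho=B$. Some window $J$ ending at $t$ is then *tight*, meaning $\sum_Ja_r=B+\rho|J|$. Working backward from $T$, partition time into tight windows and singletons with $a_t=R(\{t\})$.

*Combining the plans.* Refine this partition by the cuts of the first plan. In Eq. (8), charge $R$ to the original singletons and $B+\rho|J|+2A(J)$ to the pieces of tight windows. Each cut adds at most one charge $B$. The function $A$ is nonnegative and superadditive over adjacent windows, as is seen target by target. Equation (17) therefore gives

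$$\Psi_T\le G^{(2)}+2mB+2G^{(1)}\le G^{(2)}+6G^{(1)}\le7\max\{G^{(1)},G^{(2)}\}.$$

If $B=0$, the partition into singletons gives $\Psi_T\le G^{(2)}$ directly. □

### C.2 Proof of Corollary 3

In $J=[1,L]$, at most $NL(L-1)/2$ forecast coordinates have observed targets. They contribute at most $\sigma L(L-1)/(2H)$ to $\mathbb EA(J)$.

For a pending target, fix one of its errors $e'$. Then

$$\min(E_z^+,E_z^-)\le\frac1{HN}\sum_e|e|\mathbf 1\{ee'\le0\}.$$

There are at most $LHN$ pending coordinates, so they contribute at most $\sigma L(L-1)/H$. Equations (7) and (16) give

$$\mathsf C(P)\le\rho+\frac BL+\frac{3\sigma(L-1)}H.$$

Take $L=\max\{1,\lceil\sqrt{BH/(3\sigma)}\rceil\}$. □
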